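# Kinetic Langevin Contraction Without Gradient Lipschitz Continuity – the Sharp Friction Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinetic Langevin diffusions in a strongly convex potential, driven by the same noise, contract pathwise when the friction exceeds a multiple of $\sqrt K$, where $K$ is the Lipschitz constant of the gradient. We ask how much friction is needed for contraction in $L^p$. For a quadratic plus a convex Lipschitz function, a class preserved by Moreau–Yosida regularization, the critical friction has order $\log K$ for $p=2$ and $K^{(p-2)/(4p-5)}$ for $2<p<\infty$, with matching upper and lower bounds. When the Hessian grows like $|x|^l$, a finite friction suffices if $l<2$, and also for every strongly convex polynomial. An explicit potential with $l=2$ is unstable in mean square at every large friction.

## 1 Introduction

Consider a target measure $\mu(dx)\propto e^{-u(x)}dx$ on $\mathbb R^d$, with $u$ $m$-strongly convex. It is invariant for the overdamped Langevin SDE
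$$dL_t=-\nabla u(L_t)\,dt+\sqrt2\,dB_t .$$
Two solutions driven by the same Brownian motion approach each other at rate $m$, however large the Hessian of $u$ is.

The measure $\mu$ is also the position marginal of the invariant law of the kinetic Langevin SDE with friction $\gamma>0$,
$$dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\nabla u(X_t)\,dt+\sqrt{2\gamma}\,dB_t. \tag{1}$$
For (1), this *synchronous coupling* contracts when $\nabla u$ is $K$-Lipschitz and $\gamma\gtrsim\sqrt K$ [3, 5]. That order is necessary for pathwise contraction of a Euclidean norm [12].

Johnston, Lytras and Sabanis [8] treat non-Lipschitz gradients by applying this result to the Moreau–Yosida regularization
$$u_\epsilon(x)=\inf_y\Big\{u(y)+\frac{|x-y|^2}{2\epsilon}\Big\}.$$
In general $K=1/\epsilon$, so their friction grows at least like $\epsilon^{-1/2}$. They describe this restriction as technical. The error is measured in $W_2$, where a mean-square estimate would be enough. It is therefore natural to ask how much friction the synchronous coupling really needs as $\epsilon\to0$. We answer this for gradients with jumps and for Hessians that grow at infinity.

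The following heuristic explains the exponents. Crossing a jump of size $G$ in $\nabla u$ at speed $v$ multiplies a small separation by about $1-G/(\gamma v)$. Slow crossings occur with weight $v\,dv$. The $p$-th moment therefore involves $\int v^{1-p}dv$, which diverges at zero exactly when $p\ge2$. After smoothing, the noise cuts this integral off at $v\approx(G\gamma/K)^{1/3}$.

**Notation.** We write $Z^z_t=(X_t,V_t)$ for the solution started at $z$. All solutions use the same Brownian motion, with filtration $(\mathcal F_t)$, and $P_t$ is the semigroup. The $L^p(\mathbb P)$ norm is $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and
$$|(x,v)|_\gamma^2=|x+v/\gamma|^2+|v/\gamma|^2 .$$
Unless stated otherwise, $c,C>0$ depend only on $p$. An inverse temperature $\beta$ is covered by replacing $u$ with $\beta u(\cdot/\sqrt\beta)$.

## 2 Overview of the results

### 2.1 Assumptions and the exponent of interest

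Each result uses one of the following assumptions.

**Assumption 1** (bounded nonlinearity). One has $\nabla u(x)=mx+f(x)$ with $m>0$, where $f$ is the gradient of a convex function, $|f|\le G$, and $f$ is $K$-Lipschitz.

**Assumption 2** (Hessian growth). One has $u\in C^2$, $\nabla^2u\succeq mI$ with $m>0$, and $\|\nabla^2u\|\le L_0+L_1(u-\min u)$ for some $L_0,L_1>0$.

An infinitesimal separation $\zeta_t=(\xi_t,\eta_t)$ solves
$$\dot\xi_t=\eta_t,\qquad \dot\eta_t=-\gamma\eta_t-\nabla^2u(X_t)\xi_t. \tag{2}$$
Its moment Lyapunov exponent is
$$\Lambda_p=\sup_{Z_0,\zeta_0}\ \limsup_{t\to\infty}\frac1t\log\|\zeta_t\|_p,$$
where the supremum is over deterministic initial data. If $\Lambda_p>0$, then Lemma 3.1 and Fatou's lemma exclude any bound $\sup_t\|Z^z_t-Z^{z'}_t\|_p\le C(z,z')|z-z'|$ with $C$ locally bounded.

### 2.2 Statement of the main results

Set
$$\Theta_2(K)=\log K,\qquad \Theta_p(K)=K^{\frac{p-2}{4p-5}}\quad(2<p<\infty).$$

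**Theorem 2.1.** *Let $2\le p<\infty$ and let Assumption 1 hold. Put $D=\max\{G\sqrt d,\sqrt m\}$ and $Q=e+dK/D^2$. There is $C_p$, depending only on $p$, such that if*
$$\gamma\ge C_p\frac{D^3}{m}\,\Theta_p(Q),$$
*then for all $z,z'$ and $t\ge0$,*
$$\big\|\,|Z_t^z-Z_t^{z'}|_\gamma\big\|_p\le C_pQ^{1/3}e^{-\frac{mt}{2\gamma}}|z-z'|_\gamma .$$

The dependence of the friction on $K$ is optimal.

**Theorem 2.2.** *Let $2\le p<\infty$ and $m,G>0$. For $K\ge e$ let*
$$\nabla u(x)=mx+\max\{-G,\min\{Kx_1,G\}\}\,(1,0,\dots,0).$$
*There are $\gamma_0,c_0>0$, depending only on $p,m,G$, such that $\Lambda_p\ge m/\gamma$ whenever $\gamma_0\le\gamma\le c_0\Theta_p(K)$.*

**Remark 2.3.** Let $u=\frac m2|x|^2+\varphi$, with $\varphi$ convex and $G$-Lipschitz but possibly not differentiable. The optimality condition for the proximal point gives
$$\nabla u_\epsilon(x)=\frac{mx+\nabla\varphi_{\epsilon/b}(x/b)}{b},\qquad b=1+m\epsilon .$$
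Thus $u_\epsilon$ satisfies Assumption 1 with constants $(m,G,1/\epsilon)/b$. For small $\epsilon$ and $\gamma\ge C\log(1/\epsilon)$, its semigroup satisfies
$$W_2(\nu P_t,\nu'P_t)\le C\gamma\epsilon^{-1/3}e^{-\frac{mt}{4\gamma}}W_2(\nu,\nu')$$
for all $\nu,\nu'$, with $C=C(d,m,G)$. Distances can therefore be halved in time $O(\log^2(1/\epsilon))$, whereas the pathwise estimate needs time of order at least $\epsilon^{-1/2}$. The potential of Theorem 2.2 arises from $\varphi=G|x_1|$, so the logarithm cannot be removed for this coupling.

We next turn to unbounded Hessians.

**Theorem 2.4.** *Let $p\ge1$ and let Assumption 2 hold with $L_1\le m/(256\max\{p,d\})$. Normalize so that $\min u=u(0)=0$. If $\gamma^2\ge8L_0$, then*
$$\big\|\,|Z_t^z-Z_t^{z'}|_\gamma\big\|_p\le\max\{\omega(z),\omega(z')\}^{1/p}e^{-\frac{mt}{8\gamma}}|z-z'|_\gamma,$$
*where*
$$\omega=1+\exp\Big(\frac{\mathcal V}8-\frac{\gamma^2d}m\Big),\qquad \mathcal V=u(x)+\frac{|v|^2}2+\frac m\gamma\langle x,v\rangle+\frac m2|x|^2 .$$

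**Corollary 2.5.** *Let $u\in C^2$ be strongly convex. Suppose that $u$ is a polynomial, or that*
$$|\nabla u(x)-\nabla u(y)|\le L(1+|x|+|y|)^l|x-y| \tag{3}$$
*with $l<2$. For every $p\ge1$ there is $\gamma_0<\infty$ such that, for all $\gamma\ge\gamma_0$, the conclusion of Theorem 2.4 holds for $u$. It also holds for every $u_\epsilon$ with $\epsilon\le1/m$, with $m/2$ in place of $m$.*

Condition (3) is the standing assumption of [8], where $l$ is arbitrary. The restriction $l<2$ is sharp.

**Theorem 2.6.** *On $\mathbb R^2$ let*
$$u(x)=|x|^2+\sqrt{\delta_0^2+x_1^2x_2^2}.$$
*This potential is $1$-strongly convex and satisfies (3) with $l=2$. If $\delta_0>0$ is small enough, there is $\gamma_0$ such that $\Lambda_2\ge\gamma$ for every $\gamma\ge\gamma_0$.*

### 2.3 Contributions and comparison with earlier work

Theorem 2.1 lowers the friction of [3, 5, 12] from $\sqrt K$ to $\log K$ in mean square, and to $o(K^{1/4})$ for every finite $p$. The rate keeps the order $m/\gamma$. The price is a prefactor and a polynomial dependence on $d$ and $G$.

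The closest work is by Monmarché [13]. He identifies the $L^p$ Lyapunov exponent as the quantity governing the synchronous coupling and bounds it by a Feynman–Kac cumulant. He also notes that his negative results do not exclude contraction below the pathwise threshold for convex potentials. We know of no earlier result giving the order of the friction required.

Lytras and Mertikopoulos [10] improve on [8] with contractive tamed schemes. Their friction is still tied to the Lipschitz constant of the tamed drift, which diverges as the step size vanishes. Reflection couplings give contraction for other transport costs [6] and have been extended to superlinear forces [7]. Convergence to equilibrium is known at every friction [2]. Our lower bounds concern the synchronous coupling and do not conflict with these results. We do not determine the optimal friction for $p<2$.

We use the parametrix method (see [9]) and the Burkholder–Rosenthal inequality [1]. The destabilizing role of grazing is familiar from impact oscillators [14]. The exponential Lyapunov argument for Theorem 2.4 is of a standard type [4, 11], and its role here is to show that Theorem 2.6 lies at the boundary. The main new estimates are Lemmas 4.1, 4.2 and 5.1.

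## 3 Preliminary statements

**Lemma 3.1.** *Under either assumption, $(Z_t^{z+h\zeta_0}-Z_t^z)/h\to\zeta_t$ almost surely as $h\to0$. Moreover,*
$$\big\|\,|Z_t^z-Z_t^{z'}|_\gamma\big\|_p\le\sup_{Z_0\in[z,z']}\big\|\,|\zeta_t|_\gamma\big\|_p,\qquad\zeta_0=z'-z .$$

*Proof.* Under Assumption 1, $X_t$ has a density by Girsanov's theorem. Hence, almost surely, $f$ is differentiable at $X_t$ for almost every $t$. The difference quotients are deterministically bounded on bounded time intervals. They solve (2) up to a bounded error which tends to zero for almost every $t$. Grönwall's lemma gives convergence almost surely and in $L^p$, and the mean value inequality in $L^p$ gives the bound.

Under Assumption 2, take $\min u=0$. Descending along the line in direction $-\nabla u(x)$ shows that $|\nabla u|^2\le2u(L_0+L_1u)$. Write (1) as an ODE for $(X,\tilde V)$, with $\tilde V=V-\sqrt{2\gamma}B$. Grönwall's lemma for $u(X)+|\tilde V|^2/2$ shows that it has a global $C^1$ flow for every path of $B$. Minkowski's inequality concludes. ∎

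Multiplying time and position by $\gamma$ turns (1) into the equation with friction $1$ and potential $u(\cdot/\gamma)$. It turns $\gamma|\cdot|_\gamma$ into $|\cdot|_1$. Under Assumption 1 we may therefore study
$$dX=V\,dt,\qquad dV=-(V+aX+f(X))\,dt+\sqrt2\,dB, \tag{4}$$
where the rescaled $f$ is again the Lipschitz gradient of a convex function, and
$$|f|\le g/\sqrt d,\qquad 0\le a\le g^2\le1/16 .$$
In the application $a=m/\gamma^2$ and $g=D/\gamma$. Put
$$\phi=\operatorname{div}f,\qquad\phi_t=\phi(X_t),\qquad A[s,t]=\int_s^t\phi_r\,dr .$$
Convexity gives $0\preceq\nabla f\preceq\phi I$. Gaussian integration by parts gives
$$\mathbb E\phi(Y)\le g/\sigma\quad\text{for }Y\sim\mathcal N(y,\sigma^2I)\text{ and any }y. \tag{5}$$

Let $\psi''+\psi'+a\psi=0$ with $\psi(0)=0$ and $\psi'(0)=1$. If $\zeta^0$ denotes the separation for $f=0$, then
$$\zeta_t=\zeta^0_t-\int_0^t(\psi,\psi')(t-r)\,\nabla f(X_r)\xi_r\,dr. \tag{6}$$

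Let $\rho_t$ be the transition density of (4), and $\rho^0_t$ the density for $f=0$. Let $\hat\rho_t$ and $\hat{\mathbb E}$ refer to the process with $f=0$ and with noise variance multiplied by $1+1/d$.

**Lemma 3.2.** *Let $0<t\le2/g^2$. The covariance of each pair $(X^i_t,V^i_t)$ under $\rho_t^0$ satisfies*
$$\Sigma_t\asymp\operatorname{diag}(t^3\wedge t,\ t\wedge1) \tag{7}$$
*in the sense of quadratic forms. Moreover,*
$$|\rho_t-\rho_t^0|\le Cg\sqrt t\,\hat\rho_t,\qquad\rho_t\le C\hat\rho_t,\qquad\sup_z\mathbb E_z\phi_t\le\frac{Cg}{\sqrt{t^3\wedge t}}. \tag{8}$$
*All constants are absolute.*

*Proof.* We have $\psi(t)=(e^{-\lambda_1t}-e^{-\lambda_2t})/(\lambda_2-\lambda_1)$ with $\lambda_1\in[a,2a]$ and $\lambda_2\in[3/4,1]$. Since $at\le2$,
$$\psi(t)\le t,\qquad\psi(t)\asymp t\wedge1,\qquad|\psi'(t)|\le C(e^{-t/2}+a).$$
The diagonal entries of $\Sigma_t=2\int_0^t(\psi,\psi')^{\otimes2}$ thus have the stated order, and the off-diagonal entry is $\psi(t)^2$. The correlation is continuous in $(a,t)$ and less than $1$. Uniformly in $a$, it tends to $\sqrt3/2$ as $t\to0$ and is $O(t^{-1/2})$ for $t\ge1$. This proves (7).

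It follows that $|\Sigma_t^{-1/2}(\psi,\psi')(t)|\le Ct^{-1/2}$. If $y\in\mathbb R^{2d}$ is the standardized endpoint, then $\rho^0_t\le e^{1-|y|^2/(2d+2)}\hat\rho_t$. The gradient in the initial velocity therefore satisfies
$$|\nabla_v\rho^0_t|\le Ct^{-1/2}|y|\rho^0_t\le C\sqrt{d/t}\,\hat\rho_t .$$
Now iterate Duhamel's formula $P_t=P^0_t-\int_0^tP_s(f\cdot\nabla_vP^0_{t-s})\,ds$. By the Chapman–Kolmogorov equation for $\hat\rho$, the $n$-th correction has kernel bounded by $e(Cg\sqrt t)^n\hat\rho_t/\Gamma(1+n/2)$, and the remainder tends to zero. Summing gives the first two bounds in (8). The third follows from (5). ∎

## 4 Contraction under a bounded nonlinearity

### 4.1 Moment bounds

Suppose $\phi\le k$, where $k\ge eg$, and define
$$\tau=(g/k)^{2/3},\qquad\kappa=k\tau=(g^2k)^{1/3},\qquad w=g^2\big(\log(k/g)+\kappa^{p-2}\big).$$
The next two lemmas hold uniformly in the starting point. They are proved in Appendix A.

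**Lemma 4.1.** *For every $q>0$, $\mathbb EA[0,1]^q\le C_q\kappa^q$. If $q\in\{2,p\}$, $0<\ell\le t\wedge1$ and $t+\ell\le2/g^2$, then*
$$\mathbb EA[t,t+\ell]^q\le Cw\max\{t^{-1},t^{-1/2}\}.$$

The second lemma replaces Grönwall's inequality, which would require exponential moments of $A$.

**Lemma 4.2.** *For $q\in\{2,p\}$ and every progressively measurable $y\ge0$,*
$$\mathbb E\Big(\iint_{0<r<s<2}(s-r)\,y_r\phi_s\,dr\,ds\Big)^q\le Cw\,\mathbb E\Big(\int_0^2y_r\,dr\Big)^q .$$

### 4.2 Decay of the separation

Put $R_t=|\zeta_t|_1$ and $I_n=\int_n^{n+1}\phi_s|\xi_s|\,ds$. By convexity, the loss in one unit of time is of second order in $I_n$.

**Lemma 4.3.** *Pathwise, $\sup_{[n,n+1]}R\le R_n+\sqrt2I_n$ and*
$$R_{n+1}^2\le e^{-3a/2}R_n^2+CI_n^2 .$$

*Proof.* With $H=aI+\nabla f(X_t)$,
$$\tfrac12\tfrac d{dt}R^2=-\langle\xi,H\xi\rangle-2\langle\eta,H\xi\rangle-|\eta|^2\le-aR^2-(1-2a)|\eta|^2+2|\eta|\phi|\xi| .$$
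In particular the flow with $f=0$ does not increase $R$, so (6) gives the first claim. Integrating the inequality gives
$$e^{2a}R_{n+1}^2\le R_n^2-J^2+8I_n\sup_{[n,n+1]}|\eta|,\qquad J^2=\int_n^{n+1}|\eta|^2 .$$
Since $|\xi|\le\sqrt2R$, we have $\sup|\eta|\le\int(|\eta|+|\dot\eta|)\le2J+CaR_n+CI_n$. By Young's inequality the right side above is at most $(1+a^2)R_n^2+CI_n^2$. ∎

**Proposition 4.4.** *There is $\alpha>0$, depending only on $p$, such that $g\le\alpha$ and $wg\le\alpha a$ imply*
$$\|R_t\|_p\le C(1+\kappa)e^{-at/2}R_0 .$$

The proof, and the deduction of Theorem 2.1, are in Appendix A.

## 5 Instability from grazing crossings

In this section and in Appendix B we consider (4) with $d=1$. We assume that, for some $\vartheta,\delta>0$,
$$f'\ge\vartheta g/\delta\ \text{ on }(-\delta,\delta),\qquad f'\le g\ \text{ outside }[-\tfrac12,\tfrac12]. \tag{9}$$
Constants may now also depend on $\vartheta$. Put
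$$\bar\kappa=g\delta^{-1/3},\qquad N_2=\log\bar\kappa,\qquad N_p=\bar\kappa^{\,p-2}\ \ (p>2).$$
Let $\mathcal C=(1,2)\times(-1,1)$, and define the event
$$\mathcal K=\{Z_5\in\mathcal C,\ |\eta_5|<|\xi_5|/8,\ |\xi_5|>2|\xi_0|,\ A[0,5]>1\}.$$

**Lemma 5.1.** *There are $g_0,\kappa_0>0$ such that, if $g\le g_0$, $\bar\kappa\ge\kappa_0$, $Z_0\in\overline{\mathcal C}$ and $|\eta_0|\le|\xi_0|/2$, then*
$$\mathbb E\big[|\xi_5|^p;\mathcal K\big]\ge cg^2N_p|\xi_0|^p .$$

In time of order $g^{-2}$, the process has about $1/g$ opportunities for such an event. This leads to Theorem 2.2. Both proofs are in Appendix B.

## 6 Hessians that grow at infinity

Theorem 2.4 and Corollary 2.5 are proved in Appendix C. For the counterexample, we show that Lemma 5.1 applies at distance of order $\gamma$ from the origin.

*Proof of Theorem 2.6.* With $\chi(s)=\sqrt{\delta_0^2+s^2}$,
$$\nabla^2u=2I+\chi''(x_1x_2)\,(x_2,x_1)^{\otimes2}+\chi'(x_1x_2)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
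Hence $I\preceq\nabla^2u\preceq(3+|x|^2/\delta_0)I$. This gives strong convexity, Assumption 2, and (3) with $l=2$.

Fix $g=g_0$, as given by Lemma 5.1 for $p=2$ and $\vartheta=1/3$. Multiply time by $\gamma$ and substitute $x=(y_1/\gamma,\ g\gamma+y_2/\gamma)$. The friction becomes $1$, and up to a constant the potential becomes
$$U_\gamma(y)=2gy_2+|y|^2/\gamma^2+\chi(gy_1+y_1y_2/\gamma^2).$$
As $\gamma\to\infty$, this converges in $C^2_{\rm loc}$ to
$$U_\infty(y)=2gy_2+g\sqrt{\delta^2+y_1^2},\qquad\delta=\delta_0/g .$$

Under $U_\infty$ the two coordinates, marked by superscripts, are independent. The first solves (4) with $a=0$ and satisfies (9) for small $\delta$. The second is Gaussian and does not depend on $\delta$. Started in $\overline{\mathcal C}$, it lies in $\mathcal C$ at time $5$ with probability at least $c$, and $|\zeta_5^{(2)}|\le2|\zeta_0^{(2)}|$.

Consider the open set
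$$\mathcal O=\{(z,\zeta):\ z^{(1)},z^{(2)}\in\mathcal C,\ |\eta^{(1)}|<|\xi^{(1)}|/8,\ |\zeta^{(2)}|<|\xi^{(1)}|\}$$
and the compact set $\mathcal S=\overline{\mathcal O}\cap\{|\xi^{(1)}|=1\}$. For $U_\infty$ and initial data in $\mathcal S$, Lemma 5.1 gives
$$\mathbb E\big[|\xi^{(1)}_5|^2;(Z_5,\zeta_5)\in\mathcal O\big]\ge cg^2\log(g\delta^{-1/3}).$$
Choose $\delta_0$ so small that the right side exceeds $e^{11}$.

If $\gamma\to\infty$ and the initial data converge in $\mathcal S$, then $(Z_5,\zeta_5)$ converges pathwise, by continuous dependence for ODEs. The integrand is nonnegative and lower semicontinuous. By Fatou's lemma and compactness, the same expectation for $U_\gamma$ is at least $e^{10}$ on all of $\mathcal S$ once $\gamma\ge\gamma_0$.

The Markov property and linearity in $\zeta$ now give $\mathbb E|\xi_{5n}^{(1)}|^2\ge e^{10n}$. In the original time scale this is $\Lambda_2\ge\gamma$. ∎

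## Appendix A. Proofs for Section 4

**Proof of Lemma 4.1.** By (8),
$$\sup_z\mathbb E_zA[0,1]\le C\int_0^1\min\{k,gs^{-3/2}\}\,ds\le C\kappa .$$
The Markov property (Kac's moment formula) gives $\mathbb EA[0,1]^n\le n!(C\kappa)^n$. This proves the first claim.

Fix $s\in[t,t+\ell]$ and put $\sigma=\sqrt{s\wedge1}$. For the Gaussian process and $0<r,r'\le2$, (7) yields
$$\operatorname{Var}(X^i_{s+r}\mid X_s)\ge\psi(r)^2\operatorname{Var}(V^i_s\mid X_s)\ge cr^2\sigma^2,$$
$$\operatorname{Var}(X^i_{s+r+r'}\mid X_s,X_{s+r})\ge c\max\{r'^3,r'^2r\}.$$
For the second bound, condition in addition on $Z_{s+r}$ or on $Z_s$, respectively. By (5),
$$\hat{\mathbb E}[\phi_{s+r}\mid X_s]\le C\sigma^{-1}\min\{k,g/r\}. \tag{10}$$
The integral of the right side over $r\in[0,1]$ is at most $C\sigma^{-1}g\log(k/g)$. Also,
$$\int_t^{t+\ell}\frac{\hat{\mathbb E}\phi_s}{\sqrt{s\wedge1}}\,ds\le Cg\max\{t^{-1},t^{-1/2}\}. \tag{11}$$
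Expanding the square and using $\rho\le C\hat\rho$ twice proves the case $q=2$.

Now let $q=p>2$. We use the identity
$$A[t,t+\ell]^p=p(p-1)\iint_{t<s<s'<t+\ell}\phi_s\phi_{s'}A[s',t+\ell]^{p-2}\,ds\,ds'. \tag{12}$$
Put $\theta=\min\{1,p-2\}$ and $U(z)=\hat{\mathbb E}_zA[0,1]$. Then
$$\mathbb E_zA[0,1]^{p-2}\le C\kappa^{p-2-\theta}U(z)^\theta. \tag{13}$$
For $p\le3$ this follows from Jensen's inequality and (8). For $p>3$, write $A[0,1]^{p-2}=(p-2)\int_0^1\phi_sA[s,1]^{p-3}ds$ and use the first claim.

Let $r,r'\le1$, $y=r'/\tau$ and $\lambda=\min\{\sqrt{\tau/r},\,r/\tau\}\le1$. The two variance bounds and (5) give
$$\hat{\mathbb E}[\phi_{s+r}\phi_{s+r+r'}\mid X_s]\le\frac{Cg}{\sigma r}\min\Big\{k,\frac g{r'^{3/2}},\frac g{r'\sqrt r}\Big\}.$$
Bounding $\phi_{s+r}$ by $k$ instead gives $Ckg/(\sigma r')$. Since $g=k\tau^{3/2}$, the two estimates together give the bound
$$\frac{Cgk}{\sigma r}\min\{1,y^{-3/2},\lambda/y\}.$$
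The integral of this minimum over $y>0$ is $3\lambda+3\lambda\log(1/\lambda)\le C\sqrt\lambda$. Hence
$$\hat{\mathbb E}[\phi_{s+r}U(Z_{s+r})\mid X_s]\le\frac{Cg}{\sigma r}\kappa\sqrt\lambda .$$
By Hölder's inequality and (10),
$$\hat{\mathbb E}[\phi_{s+r}U(Z_{s+r})^\theta\mid X_s]\le\frac{Cg}{\sigma r}\kappa^\theta\lambda^{\theta/2}.$$
Finally, $\int_0^\infty\lambda^{\theta/2}\,dr/r\le C$. Insert (13) into (12) by the Markov property, pass to $\hat{\mathbb E}$ using (8), and apply (11). The result is $Cg^2\kappa^{p-2}\max\{t^{-1},t^{-1/2}\}$. ∎

**Proof of Lemma 4.2.** The Burkholder–Rosenthal inequality [1] states that, for $q\ge1$ and nonnegative $Y_i$ adapted to a filtration $(\mathcal G_i)$,
$$\mathbb E\Big(\sum Y_i\Big)^q\le C_q\,\mathbb E\Big(\sum\mathbb E[Y_i\mid\mathcal G_{i-1}]\Big)^q+C_q\sum\mathbb EY_i^q .$$

Let $\ell=2^{-j}$ with $j\ge1$. The pairs with $2\ell<s-r\le4\ell$ contribute at most $4\ell\sum_{i=1}^{2/\ell}c_iF_i$ to the double integral, where
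$$c_i=\int_{(i-1)\ell}^{i\ell}y_r\,dr,\qquad F_i=A[(i+1)\ell,(i+4)\ell].$$
Here $c_i$ is $\mathcal F_{i\ell}$-measurable and $F_i$ is $\mathcal F_{(i+4)\ell}$-measurable. Lemma 4.1, applied to three intervals of length $\ell$, gives $\mathbb E[F_i^q\mid\mathcal F_{i\ell}]\le Cw/\ell$.

Applying the inequality to each residue class of $i$ modulo $4$, we obtain
$$\Big\|\sum c_iF_i\Big\|_q\le C(w/\ell)^{1/q}\Big\|\sum c_i\Big\|_q .$$
Since $q\ge2$, the factors $\ell^{1-1/q}$ are summable in $j$. ∎

**Proof of Proposition 4.4.** Take $R_0=1$. Each random variable below is bounded, because $\phi\le k$. Note that $w\le\alpha g$. Put
$$\Delta_n=R_n^{p-2}I_n^2+I_n^p,\qquad A_n=A[n,n+1],\qquad b_n=\mathbb ER_n^p,\qquad h_n=\mathbb E\Delta_n .$$
Lemma 4.3 gives
$$R_{n+1}^p\le e^{-3pa/4}R_n^p+C\Delta_n. \tag{14}$$

*Step 1: a recursion for $h_n$.* By (6), for $s\ge n$,
$$|\xi_s|\le\sqrt2R_n+\int_n^s(s-r)\phi_r|\xi_r|\,dr .$$
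Apply Lemma 4.2 conditionally on $\mathcal F_n$, with $y=\phi|\xi|$. For $q\in\{2,p\}$,
$$\mathbb E[I_{n+1}^q\mid\mathcal F_n]\le CR_n^q\,\mathbb E[A_{n+1}^q\mid\mathcal F_n]+Cw\,\mathbb E[I_n^q+I_{n+1}^q\mid\mathcal F_n].$$
For small $\alpha$, the term $I_{n+1}^q$ on the right can be absorbed. The same argument on $[0,1]$ gives $\|I_0\|_p\le C\kappa$, so $h_0\le C(1+\kappa)^p$.

Since $R_{n+1}\le R_n+\sqrt2I_n$, Young's inequality gives
$$\Delta_{n+1}\le\tfrac18I_n^p+C\big(R_n^{p-2}I_{n+1}^2+I_{n+1}^p\big).$$
Therefore, for small $\alpha$,
$$h_{n+1}\le\tfrac14h_n+C\,\mathbb E\big[R_n^p(A_{n+1}^2+A_{n+1}^p)\big].$$

*Step 2: conditioning further in the past.* Let $T=\lfloor g^{-2}\rfloor$ and $j=(n-T)_+$. By (14), $R_n^p\le R_j^p+C\sum_{i=j}^{n-1}\Delta_i$. Each $\Delta_i$ is $\mathcal F_{i+1}$-measurable, so Lemma 4.1 yields
$$h_{n+1}\le\frac{h_n}4+\frac{Cw\,b_j}{\sqrt{n+1-j}}+Cw\sum_{i=j}^{n-1}\frac{h_i}{\sqrt{n-i}}. \tag{15}$$

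*Step 3: summation.* Fix $N$, and set
$$\mathsf b=\sum_{n\le N}e^{pan/2}b_n,\qquad\mathsf h=\sum_{n\le N}e^{pan/2}h_n .$$
We have $aT\le1$, and $e^{pa/2}\le2$ for small $\alpha$. Summing (15) gives
$$\mathsf h\le h_0+\big(\tfrac12+Cw\sqrt T\big)\mathsf h+Cw\sqrt T+CwT^{-1/2}\,\mathsf b .$$
Since $w\sqrt T\le\alpha$ and $wT^{-1/2}\le2\alpha a$, it follows that $\mathsf h\le C(1+\kappa)^p+C\alpha a\,\mathsf b$.

Iterating (14) gives both
$$a\,\mathsf b\le C(1+\mathsf h)\qquad\text{and}\qquad e^{paN/2}b_N\le1+C\mathsf h .$$
For small $\alpha$ we conclude that $\mathsf h\le C(1+\kappa)^p$, uniformly in $N$. This proves the claim at integer times. For other times use $R_t^p\le C(R_n^p+\Delta_n)$ with $n=\lfloor t\rfloor$. ∎

**Proof of Theorem 2.1.** After rescaling, $\phi\le dK/\gamma^2\le Qg^2$. Take $k=\max\{Qg^2,eg\}$. The hypothesis reads
$$g\,\Theta_p(Q)\le\frac m{C_pD^2}\le\frac1{C_p}.$$
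We have $\log(k/g)\le\log Q\le C\Theta_p(Q)$. For $p>2$ we also have
$$g\kappa^{p-2}\le g+\big(g\,\Theta_p(Q)\big)^{(4p-5)/3}\le2g\,\Theta_p(Q).$$
Consequently, for every $p\ge2$,
$$\frac{wg}a=\frac{D^2}m\,g\big(\log(k/g)+\kappa^{p-2}\big)\le\frac C{C_p}.$$
For large $C_p$, Proposition 4.4 applies, and $\kappa\le Q^{1/3}$. Undo the scaling and use Lemma 3.1. ∎

## Appendix B. Proofs for Section 5

We record two consequences of Lemma 3.2. First, there is $\alpha_0\in(0,1)$ such that
$$\rho_t(z,z')\asymp t^{-1/2}\qquad\text{for }z,z'\in[-2,2]^2,\quad1\le t\le\alpha_0g^{-2}. \tag{16}$$
Second, for $z\in\overline{\mathcal C}$ and $t\le2/g^2$,
$$\mathbb E_z\phi_t\le Cg(1+t)^{-1/2}. \tag{17}$$
For $t\ge1/4$ this is contained in (8). For $t\le1/4$, the mean of $X_t$ under $\hat\rho$ exceeds $0.7$, so its density on $[-\frac12,\frac12]$ is bounded. Then (17) follows from $\int\phi\le2g$ and (9).

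**Proof of Lemma 5.1.** Take $\xi_0=1$. Write $A=A[0,5]$, and for $s\in[1,2]$ put
$$M_s=\int_0^5|r-s|\,\phi_r\,dr .$$

*Step 1: a concentrated kick expands the separation.* We claim that there are constants $\alpha_1,A_*>0$ such that $M_s\le\alpha_1$ and $A\ge A_*$ imply
$$|\xi_5|\ge cA,\qquad|\xi_5|>2,\qquad|\eta_5|<|\xi_5|/8,\qquad A>1. \tag{18}$$

For small $a$, we have $\xi^0_t\in[1/3,2]$ on $[0,5]$. By (6), $|\xi_t-\xi^0_t|\le M_s\sup_{[0,s]}|\xi|$ for $t\le s$. Hence $\xi_s\in[1/4,3]$ if $\alpha_1$ is small.

Let $\eta^*=\sup_{[0,5]}|\eta|$. Then $|\xi_r-\xi_s|\le\eta^*|r-s|$, so (6) gives $\eta^*\le C(1+A+M_s\eta^*)$. Thus $\eta^*\le CA$ when $A\ge1$ and $\alpha_1$ is small. Freezing the kernel and $\xi_r$ at $r=s$ in (6), we find
$$\zeta_5=-A\,\xi_s\,(\psi,\psi')(5-s)+O(1+\alpha_1A).$$
For small $a$, one has $\psi\ge0.9$ and $|\psi'|\le0.06$ on $[3,4]$. The claim follows.

*Step 2: the probability of a slow crossing.* Let $v$ be a power of $2$ with
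$$\delta^{1/3}\le v\le c_1g,\qquad c_1=\min\{1,\vartheta/(8A_*)\}.$$
Put $\mathcal B_v=[-\delta/2,\delta/2]\times[v,2v)$. By (16), $\mathbb P(Z_s\in\mathcal B_v)\asymp\delta v$.

Start the process in $\mathcal B_v$ and let $h=\delta/(8v)\le v^2/8$. With probability at least $3/4$, we have $\sup_{t\le h}\sqrt2|B_t|\le v$. On this event $|V|<4v$ and $|X|<\delta$ up to time $h$, since until an exit the drift changes $V$ by at most $6h<v$. So $\int\phi\ge\vartheta g/(8v)$ over this interval. Applying (16) to the remaining time gives
$$\mathbb P\big(Z_s\in\mathcal B_v,\ A\ge\vartheta g/(8v),\ Z_5\in\mathcal C\big)\ge c\,\delta v. \tag{19}$$

*Step 3: the kick is concentrated.* We show that
$$\mathbb E[M_s;Z_s\in\mathcal B_v]\le Cg\,\delta v. \tag{20}$$
The part $r>s$ follows from the Markov property and (8), because $\int_0^4r(r^3\wedge r)^{-1/2}dr<\infty$. For $r<s$,
$$\mathbb E[\phi_r;Z_s\in\mathcal B_v]\le C\int_{\mathcal B_v}\!\int\rho_r(Z_0,y)\,\phi(y_1)\,\hat\rho_{s-r}(y,z')\,dy\,dz' .$$

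If $r\le1/2$, then $\hat\rho_{s-r}\le C$, and (17) bounds the inner integral by $Cg$.

If $r\ge1/2$, then $\rho_r\le C$. For $t\le2$, the function $y\mapsto\hat\rho_t(y,z')$ is $e^t$ times a Gaussian density whose position coordinate has variance $4\int_0^t\psi(-r')^2dr'\ge ct^3$. By (5), the inner integral is at most $Cg(s-r)^{-3/2}$.

Multiplying by $s-r$ and integrating proves (20).

*Step 4: summation over speeds.* Let $\mathcal G_{s,v}$ be the event in (19) intersected with $\{M_s\le\alpha_1\}$. By (20) and Markov's inequality, $\mathbb P(\mathcal G_{s,v})\ge c\delta v$ if $g_0$ is small. On $\mathcal G_{s,v}$, both (18) and $\mathcal K$ hold. The sets $\mathcal B_v$ are disjoint, so pathwise
$$|\xi_5|^p\mathbf 1_{\mathcal K}\ge c\sum_v\int_1^2\phi_s\,A^{p-1}\mathbf 1_{\mathcal G_{s,v}}\,ds .$$
Taking expectations,
$$\mathbb E[|\xi_5|^p;\mathcal K]\ge c\sum_v\frac g\delta\Big(\frac gv\Big)^{p-1}\delta v=cg^2\sum_v(g/v)^{p-2}.$$
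The ratio $g/v$ runs geometrically through $[1/c_1,\bar\kappa]$. The last sum is thus at least $cN_p$ when $\kappa_0$ is large. ∎

**Proof of Theorem 2.2.** The coordinates decouple, so take $d=1$. After rescaling,
$$g=D/\gamma,\qquad\vartheta=G/D,\qquad\delta=G\gamma/K,\qquad\bar\kappa^3=\frac{D^3K}{G\gamma^4}.$$
Choosing $\gamma_0$ large makes $g$ as small as we wish. Choosing $c_0$ small afterwards makes $gN_p$ as large as we wish. Indeed, for $p>2$, $gN_p$ is a constant multiple of $(\Theta_p(K)/\gamma)^{(4p-5)/3}$. For $p=2$, a nonempty range of $\gamma$ forces $K$ to be large, and then $\log\bar\kappa\ge\frac14\log K$. In particular (9) holds and $\bar\kappa\ge\kappa_0$.

Start from $Z_0\in\mathcal C$, $\xi_0=1$ and $|\eta_0|<1/8$. Define
$$\nu=\inf\{t:\ at+A[0,t]\ge1/20\}.$$
We have $(\xi+\eta)'=-(a+\phi)\xi$ and $\eta'=-\eta-(a+\phi)\xi$. Before $\nu$, and as long as $|\xi|\le2$, it follows that $|\xi+\eta-1|$ and $|\eta|$ are both at most $\frac18+\frac1{10}$. Hence $\frac12\le\xi_t<2$ and $|\eta_t|\le\xi_t/2$ for all $t\le\nu$.

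Let $T=\alpha g^{-2}$ with $\alpha\le\alpha_0$. Let $S$ count the times $n\in\{5,10,\dots\}$ with $n\le T$ and $Z_n\in\mathcal C$. If $T\ge5$, then (16), (17) and the Markov property give
$$\mathbb ES\ge c\sqrt T,\qquad\mathbb ES^2\le CT,\qquad\mathbb P(\nu\le T)\le C\sqrt\alpha,$$
with constants independent of $\alpha$. Fix $\alpha$ small, and then take $g$ small enough that $T\ge5$. By the Cauchy–Schwarz inequality,
$$\sum_n\mathbb P(Z_n\in\mathcal C,\ \nu>n)\ge\mathbb E[S;\nu>T]\ge c/g .$$

Let $\mathcal E_n$ be the event that $Z_n\in\mathcal C$, $\nu>n$, and $\mathcal K$ occurs for the process shifted by $n$. These events are disjoint, because $\mathcal E_n$ forces $n<\nu\le n+5$. By Lemma 5.1,
$$\sum_n\mathbb E\big[|\xi_{n+5}|^p;\mathcal E_n\big]\ge cgN_p .$$

Define
$$\Phi=\inf\Big\{\mathbb E\int_0^\infty e^{-pg^2t}|\xi_t|^p\,dt:\ Z_0\in\mathcal C,\ |\xi_0|=1,\ |\eta_0|<1/8\Big\}.$$
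Since $\phi$ is bounded, $\Phi>0$. Applying the Markov property at time $n+5$ on each $\mathcal E_n$ gives
$$\Phi\ge e^{-pg^2(T+5)}\,cgN_p\,\Phi\ge2\Phi$$
once $gN_p$ is large. Hence $\Phi=\infty$, and $\limsup_tt^{-1}\log\|\xi_t\|_p\ge g^2\ge a$. In the original time scale, $\Lambda_p\ge m/\gamma$. ∎

## Appendix C. Proofs for Section 6

**Proof of Theorem 2.4.** Let $R=|\zeta|_\gamma$, $y=\eta/\gamma$ and $H=\nabla^2u(X_t)$. Then
$$\tfrac12\tfrac d{dt}R^2=-\frac{\langle\xi,H\xi\rangle+2\langle y,H\xi\rangle}\gamma-\gamma|y|^2\le-\frac m{2\gamma}|\xi|^2+\Big(\frac{2\|H\|}\gamma-\gamma\Big)|y|^2 .$$
We have $|y|^2\le R^2\le2|\xi|^2+3|y|^2$ and $\gamma^2\ge8L_0\ge8m$. Hence
$$\frac d{dt}\log R\le-\frac m{4\gamma}+\frac2\gamma\Big(\|H\|-\frac{\gamma^2}4\Big)_+\le-\frac m{4\gamma}+\frac{2L_1}\gamma\,u\,\mathbf 1_{\{u\ge E\}}, \tag{21}$$
where $E=8\gamma^2d/m\le\gamma^2/(8L_1)$.

The function $\mathcal V$ is convex, and $u\le\mathcal V\le u+|v|^2+m|x|^2$. The generator $\mathcal A$ of (1) satisfies
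$$\mathcal A\mathcal V=\gamma d-(\gamma-m/\gamma)|v|^2-(m/\gamma)\langle x,\nabla u\rangle .$$
Using $\langle x,\nabla u\rangle\ge u+\frac m2|x|^2$ and $\nabla_v\mathcal V=v+mx/\gamma$, we obtain
$$\mathcal Ae^{\mathcal V/8}=\tfrac18\Big(\mathcal A\mathcal V+\tfrac\gamma8|\nabla_v\mathcal V|^2\Big)e^{\mathcal V/8}\le\tfrac18\Big(\gamma d-\frac m{4\gamma}\mathcal V\Big)e^{\mathcal V/8}.$$
Since $\omega=1+e^{(\mathcal V-E)/8}$, this gives
$$\frac{\mathcal A\omega}\omega\le\begin{cases}\frac{\gamma d}8e^{-E/16}\le\frac m{8\gamma},&\mathcal V\le E/2,\\[2pt] 0,&E/2\le\mathcal V\le E,\\[2pt] -\frac m{128\gamma}\mathcal V,&\mathcal V\ge E.\end{cases}$$

Combine this with (21) and $2pL_1\le m/128$. It shows that $e^{pmt/(8\gamma)}\omega(Z_t)R_t^p$ is a nonnegative local supermartingale. As $\omega\ge1$,
$$\|R_t\|_p\le\omega(Z_0)^{1/p}e^{-mt/(8\gamma)}R_0 .$$
Lemma 3.1 and the convexity of $\omega$ finish the proof. ∎

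**Proof of Corollary 2.5.** Take $\min u=0$. We first show that $\|\nabla^2u\|=o(u)$ at infinity. Assumption 2 then holds with $L_1$ as small as we like.

Under (3) with $l<2$, this follows from the quadratic lower bound on $u$.

Let $u$ be a polynomial of degree $n$. Markov's inequality [15] states that
$$\sup_\Omega|\nabla P|\le\frac{4n^2}{\operatorname{width}(\Omega)}\sup_\Omega|P|$$
for every convex body $\Omega$ and every polynomial $P$ of degree at most $n$. Apply it twice on $\Omega=\{u\le u(x)\}$, whose minimal width tends to infinity with $|x|$.

Finally, let $y$ be the proximal point of $x$. Then
$$\nabla^2u_\epsilon(x)=\nabla^2u(y)\big(I+\epsilon\nabla^2u(y)\big)^{-1},\qquad u(y)\le u_\epsilon(x),\qquad\min u_\epsilon=0 .$$
So for $\epsilon\le1/m$, the function $u_\epsilon$ satisfies Assumption 2 with constants $m/2,L_0,L_1$. ∎
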